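# Constrained robust Bayesian optimization without locating the worst case: Fixed-accuracy cost linear in the squared Gaussian width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Bayesian optimization methods based on confidence bounds search for the worst-case scenario of each candidate design, which can take a number of evaluations exponential in the number $q$ of uncertain parameters. We show that this search is unnecessary under known, independent Gaussian process priors of variance at most one. For a fixed finite set of designs and finite uncertainty sets of any size, a posterior sampling method reaches any fixed expected penalty-based regret with $O(\Lambda^2)$ noisy evaluations in expectation, whatever the kernel. Here $\Lambda$ is the Gaussian width of the prior over the uncertainty set. For Matérn and squared exponential priors with constant mean, a fixed compact design set, and a design-independent uncertainty set of bounded diameter, the cost is $O(q)$. This order is optimal for smoothness $\nu>1$. The constants grow rapidly with the accuracy, which is unavoidable for general priors. With $K\ge2$ designs, no constraints, fixed noise, small target regret $\varepsilon$ and large $\Lambda$, the optimal cost for the hardest prior lies between $\Lambda^2e^{cL}$ and $\Lambda^2e^{CL\log L}$, where $L=\varepsilon^{-2}\log K$. The bounds count evaluations, not computation.

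**KEYWORDS**
curse of dimensionality, Gaussian processes, Gaussian width, robust Bayesian optimization, sample complexity

## 1 | INTRODUCTION

A process design often has a few adjustable variables and a much longer list of uncertain ones, such as kinetic constants, transfer coefficients and feed compositions. Robust optimization judges the design by its worst objective and constraint values over all of them. When each evaluation is an expensive simulation, the usefulness of this approach depends on how the number of simulations grows with the number $q$ of uncertain parameters.

Bayesian optimization (BO) addresses such problems with Gaussian process (GP) models. Kudva, Sorourifar and Paulson [1] introduced constrained adversarially robust Bayesian optimization (CARBO), building on confidence-bound methods for nominal [2] and unconstrained robust problems [3,4]. They bound its average regret after $T$ iterations by a multiple of $\sqrt{\beta_T\gamma_T/T}$, where $\beta_T$ is the exploration parameter and $\gamma_T$ is the maximum information gain on the joint space of designs and uncertainties. Later work has sharpened the dependence on $T$ in fixed dimension, both for nominal problems under GP priors [5] and for implementation errors with an objective of bounded kernel norm [6,7]. Dimension remains an obstacle. For Matérn kernels the lower bound in Ref. [6] is exponential in it, and under a known prior it can still take exponentially many evaluations to find a near-maximizer [8].

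However, choosing a robust design only requires the worst-case *values*, and the scenarios attaining them are not part of the answer. Estimating an optimal value can be easier than attaining it in linear bandit models [9,10], and value estimation for squared exponential priors has been studied at high accuracy [11]. For general Gaussian processes, the closest results approximate a supremum by a maximum over a subset of points [12,13]. At a fixed additive error, their size bounds grow at least exponentially in the Gaussian width.

In this article, we show that at fixed accuracy the worst-case values can be learned at a cost linear in the squared width. The results assume known GP priors of variance at most one, and both regret and cost are averaged over the prior.

- **Every kernel.** For finite design and uncertainty sets, $O(\Lambda^2)$ evaluations suffice (Theorem 1). The constant depends on the accuracy, the noise, the penalty weight, and the numbers of designs and constraints. If each uncertain parameter takes a bounded number of values, the cost is $O(q)$.
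- **Near-optimality.** For general priors of large width, neither the factor $\Lambda^2$ nor an exponential dependence on $\varepsilon^{-2}$ can be avoided (Theorem 2).
- **Matérn priors.** With constant means, a fixed compact design set and a design-independent uncertainty set of bounded diameter, the cost is $O(q)$ (Theorem 3). For $\nu>1$ we give an example that requires order $q$ (Theorem 4). For finite $\nu$, the information-gain bound of Ref. [1] needs $\exp(cq^{1/\nu})$ iterations on that example.
- **Separation from CARBO.** On a two-design example with independent scenario values, CARBO itself needs exponentially many iterations (Proposition 1).

Section 2 states the problem and Section 3 the method. Section 4 proves the general upper and lower bounds. Section 5 covers continuous sets and limitations, Section 6 analyzes the two examples, and Section 7 concludes.

## 2 | PROBLEM FORMULATION

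We study the problem posed in Ref. [1],

$$\min_{\theta\in\Theta}\ \max_{w\in\mathcal W(\theta)}f(\theta,w)\quad\text{s.t.}\quad g_i(\theta,w)\le0,\ \ \forall w\in\mathcal W(\theta),\ \ i=1,\dots,m,$$

with $\Theta\subset\mathbb R^p$ and $\mathcal W(\theta)\subset\mathbb R^q$. For $v\in\mathcal F=\{f,g_1,\dots,g_m\}$, let $M_v(\theta)=\max_{w\in\mathcal W(\theta)}v(\theta,w)$, and write $F=M_f$ and $G_i=M_{g_i}$. Given a weight $\rho\ge0$, define the penalty function and the regret by

$$P(\theta)=F(\theta)+\rho\sum_{i=1}^mG_i(\theta)^+,\qquad r(\theta)=P(\theta)-\min_\Theta P .$$

If the constrained problem has a solution $\theta^\star$, then $r(\theta)$ is at least the penalty-based robust-regret $P(\theta)-F(\theta^\star)$ of Ref. [1]. The two coincide when the penalty is exact.

**Assumption 1.** *The functions $v\in\mathcal F$ are independent GPs with known means $\mu_v$ and known covariances $k_v$, and $k_v(x,x)\le1$ for all $x=(\theta,w)$. One evaluation returns the value of one function at one point, plus independent $\mathcal N(0,\sigma^2)$ noise with known $\sigma\ge0$.*

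**Assumption 2.** *The set $\Theta$ has $K$ elements, and each $\mathcal W(\theta)$ is finite and nonempty.*

Assumption 2 is removed for Matérn priors in Section 5.1. The *Gaussian width* of the problem is

$$\Lambda=\max\Big\{1,\ \max_{v,\theta}\ \mathbb E\max_{w\in\mathcal W(\theta)}\big(v(\theta,w)-\mu_v(\theta,w)\big)\Big\}.$$

The expected maximum of $N$ centered Gaussians of variance at most one is at most $\sqrt{2\log N}$. Hence $\Lambda^2\le2q\log b$ if each uncertain parameter takes at most $b\ge2$ values.

A *strategy* chooses evaluations adaptively, possibly using independent randomness. It stops after $\tau$ evaluations and recommends a design $\hat\theta$. Its cost is $\mathbb E\tau$ and its expected regret is $\mathbb E\,r(\hat\theta)$. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise.

## 3 | VALUE-ONLY ROBUST BAYESIAN OPTIMIZATION

### 3.1 | Gaussian process regression

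Let $\mathcal H_t$ be the history after $t$ evaluations. Given $\mathcal H_t$, the functions in $\mathcal F$ are again independent GPs, with covariances $k_{v,t}\preceq k_v$. Evaluating $v$ at $x'$ changes its variance according to

$$k_{v,t+1}(x,x)=k_{v,t}(x,x)-\frac{k_{v,t}(x,x')^2}{k_{v,t}(x',x')+\sigma^2},\tag{1}$$

where $0/0=0$. A centered GP with covariance $k_v$ is distributed as the sum of one with covariance $k_{v,t}$ and an independent centered GP. By Jensen's inequality, every posterior therefore has width at most $\Lambda$.

### 3.2 | Overview of the algorithm

Two priors illustrate the idea. If $v(\theta,\cdot)$ consists of $2^q$ independent values, its maximizer is very hard to find. Its maximum, however, has small variance before any evaluation is made. If instead $v(\theta,w)=\langle Z,w\rangle$ on the unit sphere, with $Z$ standard Gaussian, the maximum $|Z|$ has variance of order one. In that case $q$ noise-free evaluations determine it.

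We show that every prior behaves in one of these two ways at every stage. Either the maximum is already predictable, or evaluating a plausible worst case is informative.

> **ALGORITHM 1** Value-only robust Bayesian optimization
>
> **Input:** the sets $\Theta$ and $\mathcal W(\theta)$, the priors, the weight $\rho$, and an integer $D\ge4$. Set $t=0$.
>
> 1. If $\operatorname{Var}(M_v(\theta)\mid\mathcal H_t)\le4/D$ for every pair $(v,\theta)$, go to Step 4. Otherwise select the first pair, in a fixed order, that violates this bound.
> 2. Draw $\tilde v$ from the posterior of $v$, and let $w_{t+1}$ maximize $\tilde v(\theta,\cdot)$ over $\mathcal W(\theta)$.
> 3. Evaluate $v$ at $(\theta,w_{t+1})$, update the posterior, increase $t$ by one, and return to Step 1.
> 4. Recommend $\hat\theta\in\operatorname{argmin}_\theta\mathbb E[P(\theta)\mid\mathcal H_t]$.

Ties between maximizers are always broken by a fixed order.

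**Remark 1.** Step 2 is Thompson sampling [15] applied to the uncertainty, a device also used for robust BO in Ref. [16]. Here the sampled scenarios need not approach the true worst case before the algorithm stops.

## 4 | THEORETICAL GUARANTEES

### 4.1 | Preliminaries

Besides standard Gaussian tools, we use two published inequalities.

*Noncommutative Khintchine inequality* [17]. Let $X=\sum_az_aB_a$, with fixed real matrices $B_a$ and independent standard Gaussians $z_a$. For every integer $s\ge1$,

$$\mathbb E\operatorname{tr}(XX^\top)^s\le(2s)^s\max\Big\{\operatorname{tr}\Big(\sum_aB_aB_a^\top\Big)^s,\ \operatorname{tr}\Big(\sum_aB_a^\top B_a\Big)^s\Big\}.\tag{2}$$

*Paouris–Valettas inequality* [18]. If $U$ is a square-integrable convex function of a Gaussian vector, then

$$\Pr\big\{U<\mathbb EU-y\sqrt{\operatorname{Var}U}\big\}\le e^{-cy^2},\qquad y>1.\tag{3}$$

For a tensor $S\in(\mathbb R^n)^{\otimes j}$ and $J\subset\{1,\dots,j\}$, let $S_J$ be the matrix whose rows are indexed by the slots in $J$ and whose columns are indexed by the other slots. Write $\|S\|_J$ for its spectral norm and $\|S\|_F$ for the Frobenius norm. Let $Q_i$ be an orthogonal projector acting on slot $i$, and let $S^\circ=Q_1\cdots Q_jS$. Because these projectors commute,

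$$\|S-S^\circ\|_F^2\le\sum_i\|(I-Q_i)S\|_F^2,\qquad\|S^\circ\|_{\{i\}}\le\|Q_iS\|_{\{i\}}.\tag{4}$$

Let $Z\sim\mathcal N(0,I_n)$ and let $u:\mathbb R^n\to\mathbb R$ be 1-Lipschitz. Put $u_s(x)=\mathbb Eu(x+\sqrt sZ)$, which is smooth for $s>0$. In the Hermite expansion $u(Z)-\mathbb Eu(Z)=\sum_{\ell\ge1}h_\ell$, the component $h_\ell$ has the symmetric coefficient tensor $A_\ell=\nabla^\ell u_1(0)/\sqrt{\ell!}$, and

$$\mathbb Eh_\ell^2=\|A_\ell\|_F^2,\qquad\Sigma:=\mathbb E[\nabla u(Z)\nabla u(Z)^\top]=\sum_{\ell\ge1}\ell\,(A_\ell)_{\{1\}}(A_\ell)_{\{1\}}^\top.\tag{5}$$

Since $\operatorname{tr}\Sigma\le1$, (4) and (5) give, for every integer $D\ge0$ and every orthogonal projector $\Pi$,

$$\sum_{\ell>D}\|A_\ell\|_F^2\le\frac1{D+1},\qquad\sum_{\ell\ge1}\|A_\ell-(I-\Pi)^{\otimes\ell}A_\ell\|_F^2\le\operatorname{tr}(\Pi\Sigma).\tag{6}$$

### 4.2 | Upper bound on the variance of a worst-case value

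The width controls the trace of the Hessian of a smoothed maximum. To control higher derivatives, we remove tensor slots one at a time until only two remain. Lemma 1 prepares a slot for removal, and Lemma 2 removes it. The former was suggested by the pendant-pair property of symmetric submodular functions [19]. Applying (2) one slot at a time goes back to Ref. [20].

**Lemma 1.** *(Slot Exchange) Let $S$ have order $j\ge3$, and suppose $\|S\|_{\{i\}}\le\delta$ for $i\le j-1$, where $\delta>0$. There is a tensor $S'$ with $\langle S',V\rangle=\langle S,V\rangle$ for every symmetric $V$, such that $\|S'\|_F\le2j\|S\|_F$ and*

$$\|S'\|_{\{i\}}\le2j\delta,\qquad\|S'\|_{\{i,j\}}\le2j\delta\qquad(i\le j-2).$$

*Proof.* Fix $e\le j-1$. The singular value decomposition of $S_{\{e,j\}}$ gives $S=\sum_as_aX_a\otimes Y_a$, with orthonormal $X_a$ on slots $e,j$ and orthonormal $Y_a$ on the other slots. Let $S^e$ be the sum of the terms with $s_a>\delta$.

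Take $i\le j-1$ with $i\ne e$. View $X_a$ as a matrix with rows indexed by slot $e$, and $Y_a$ as a matrix with rows indexed by slot $i$. By orthonormality,

$$\sum_as_a^2X_aX_a^\top=S_{\{e\}}S_{\{e\}}^\top\preceq\delta^2I,\qquad\sum_as_a^2Y_aY_a^\top=S_{\{i\}}S_{\{i\}}^\top\preceq\delta^2I.$$

The same identities apply to partial sums. Hence both $S^e$ and $S-S^e$ have norm at most $\delta$ in each single slot $1,\dots,j-1$.

Up to the ordering of indices, $(S^e)_{\{i,j\}}=\sum_{s_a>\delta}s_aX_a^\top\otimes Y_a$. Write $X_a^\top\otimes Y_a=(I\otimes Y_a)(X_a^\top\otimes I)$. The Cauchy–Schwarz inequality and $s_a\le s_a^2/\delta$ give

$$\|S^e\|_{\{i,j\}}\le\Big\|\sum_{s_a>\delta}s_aY_aY_a^\top\Big\|^{1/2}\Big\|\sum_{s_a>\delta}s_aX_aX_a^\top\Big\|^{1/2}\le\delta .$$

Now put $S^0=S-\sum_{e=1}^{j-1}S^e$. For each $i\le j-1$ we have $S^0=(S-S^i)-\sum_{e\ne i}S^e$, and $\|S-S^i\|_{\{i,j\}}\le\delta$ by construction. Thus $\|S^0\|_{\{i\}}$ and $\|S^0\|_{\{i,j\}}$ are at most $(j-1)\delta$, and $\|S^0\|_F\le(j-1)\|S\|_F$.

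Let $\tilde S^e$ be $S^e$ with slots $e$ and $j-1$ exchanged. The exchange does not affect inner products with symmetric tensors. The first $j-2$ slots of $\tilde S^e$ are the slots $\{1,\dots,j-1\}\setminus\{e\}$ of $S^e$, for which both bounds were proved. Therefore $S'=S^0+\sum_{e=1}^{j-1}\tilde S^e$ has the stated properties. ∎

**Lemma 2.** *(Gaussian Contraction) Let $D\ge4$ and $3\le j\le D$. Suppose $S'$ has order $j$ and $\|S'\|_{\{i\}},\|S'\|_{\{i,j\}}\le\delta'$ for $i\le j-2$, where $\delta'>0$. Let $S'[z]$ be the contraction of slot $j$ with $z\sim\mathcal N(0,I_n)$. There is a tensor $S''=S''(z)$ of order $j-1$ with $\|S''\|_{\{i\}}\le D^5\delta'$ for $i\le j-2$, such that*

$$\mathbb E\|S''\|_F\le\|S'\|_F,\qquad\mathbb E\|S'[z]-S''\|_F\le D^{-3D}\|S'\|_F .$$

*Proof.* For $i\le j-2$, the matrix $X=(S'[z])_{\{i\}}$ has the form $\sum_az_aB_a$, where

$$\sum_aB_aB_a^\top=S'_{\{i\}}(S'_{\{i\}})^\top,\qquad\sum_aB_a^\top B_a=(S'_{\{i,j\}})^\top S'_{\{i,j\}}.$$

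Both matrices have norm at most $\delta'^2$ and trace $\|S'\|_F^2$. Let $I-Q_i$ project onto the left singular vectors of $X$ whose singular values exceed $D^5\delta'$. By (2) with $s=D+1$,

$$\mathbb E\|(I-Q_i)X\|_F^2\le\frac{\mathbb E\operatorname{tr}(XX^\top)^{D+1}}{(D^5\delta')^{2D}}\le(2D+2)^{D+1}D^{-10D}\|S'\|_F^2.$$

Set $S''=Q_1\cdots Q_{j-2}S'[z]$. The spectral bounds follow from (4). Since $2D+2\le D^2$, (4) also gives

$$\mathbb E\|S'[z]-S''\|_F^2\le D^{3-8D}\|S'\|_F^2\le D^{-6D}\|S'\|_F^2.$$

Finally, $\mathbb E\|S''\|_F^2\le\mathbb E\|S'[z]\|_F^2=\|S'\|_F^2$. ∎

Chatterjee [14] related the variance of a Gaussian maximum to the overlap between the maximizers of two *correlated* copies of the process. Algorithm 1 controls the overlap for *independent* copies. The next lemma shows that this is enough, at the price of the width.

**Lemma 3.** *(Variance of the Maximum) Consider a GP on a finite set, with arbitrary mean, covariance $k$, variances at most one and width at most $\Lambda$, where $\Lambda\ge1$. Let $M$ be its maximum, and let $w,w'$ be the maximizers of two independent copies. For every integer $D\ge4$,*

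$$\operatorname{Var}M\le\frac3D+D^{15D}\Lambda^2\,\mathbb E\,k(w,w')^2 .$$

*Proof.* Write the process as $\mu(w)+\langle\phi(w),Z\rangle$ with $|\phi(w)|\le1$. Then $M=u(Z)$, where $u$ is convex and 1-Lipschitz. Almost surely, $\nabla u(Z)$ is the value of $\phi$ at the maximizer. Consequently, using Gaussian integration by parts for the second identity,

$$\|\Sigma\|_F^2=\mathbb E\,k(w,w')^2,\qquad\Delta u_1(0)=\mathbb E\langle Z,\nabla u(Z)\rangle\le\Lambda.\tag{7}$$

*Step 1: a recursion for the derivatives.* Fix $2\le\ell\le D$. For $1\le j\le\ell$, put

$$V_j(x)=\ell^{-(j-1)/2}\nabla^ju_{j/\ell}(x),\qquad L_j(x)=\Delta u_{j/\ell}(x)\ge0 .$$

Let $z\sim\mathcal N(0,I_n)$ and $x'=x+z/\sqrt\ell$. The semigroup property and integration by parts give, for $j\ge2$,

$$V_j(x)=\mathbb E[V_{j-1}(x')\otimes z],\qquad L_j(x)=\mathbb EL_{j-1}(x').\tag{8}$$

Since $|V_1|\le1$, Bessel's inequality shows that $\|V_j(x)\|_F\le1$ for all $j$ and $x$.

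*Step 2: reduction to the Hessian.* Let $b_2=0$ and $b_j=2D(b_{j-1}+D^{-3D})$. We claim that for $2\le j\le\ell$, every $x$, every $\delta>0$, and every $S$ of order $j$ with $\|S\|_{\{i\}}\le\delta$ for $i\le j-1$,

$$\langle S,V_j(x)\rangle\le(2D^6)^{j-2}\delta L_j(x)+b_j\|S\|_F.\tag{9}$$

For $j=2$, convexity makes $V_2(x)$ positive semidefinite, so $\langle S,V_2(x)\rangle\le\delta\operatorname{tr}V_2(x)\le\delta L_2(x)$.

For $j\ge3$, take $S'$ from Lemma 1, and then $S''$ from Lemma 2 with $\delta'=2D\delta$. By the symmetry of $V_j(x)$ and by (8),

$$\langle S,V_j(x)\rangle=\mathbb E\langle S'[z],V_{j-1}(x')\rangle\le\mathbb E\langle S'',V_{j-1}(x')\rangle+D^{-3D}\|S'\|_F .$$

For each $z$, apply the induction hypothesis to $S''$ at the point $x'$, with $2D^6\delta$ in place of $\delta$. Now take expectations, using (8) and $\mathbb E\|S''\|_F\le\|S'\|_F\le2D\|S\|_F$. This proves (9).

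We have $A_\ell=\ell^{(\ell-1)/2}(\ell!)^{-1/2}V_\ell(0)$, and the scalar factor is at most $e^{D/2}$. Also $b_\ell\le(2D)^DD^{-3D}$ and $2\sqrt e\le D$. Hence (7) and (9) give

$$\langle S,A_\ell\rangle\le D^{7D}\delta\Lambda+D^{-D}\|S\|_F\tag{10}$$

whenever $\|S\|_{\{i\}}\le\delta$ for all $i$.

*Step 3: splitting the spectrum.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\delta^2$. Then $\operatorname{tr}(\Pi\Sigma)\le\|\Sigma\|_F^2/\delta^2$.

Put $S_\ell=(I-\Pi)^{\otimes\ell}A_\ell$. By (4) and (5), $\|S_\ell\|_{\{i\}}\le\delta$ for all $i$, and $\|S_\ell\|_F\le1$. For $2\le\ell\le D$, (10) yields

$$\|S_\ell\|_F^2=\langle S_\ell,A_\ell\rangle\le D^{7D}\delta\Lambda+D^{-D}.$$

This bound also holds for $\ell=1$, because $\|S_1\|_F\le\min\{1,\delta\}$. Summing over $\ell$ and using (6),

$$\operatorname{Var}M\le\frac1{D+1}+D^{7D+1}\delta\Lambda+D^{1-D}+\frac{\|\Sigma\|_F^2}{\delta^2}.$$

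Choose $\delta=D^{-7D-2}/\Lambda$. The result follows from (7) and $14D+4\le15D$. ∎

### 4.3 | Upper bound on cost and regret

**Theorem 1.** *(Cost Linear in the Squared Width) Under Assumptions 1 and 2, Algorithm 1 stops almost surely. On stopping, every $M_v(\theta)$ has posterior variance at most $4/D$. Moreover,*

$$\mathbb E\tau\le K(m+1)(1+\sigma^2)D^{16D}\Lambda^2,\qquad\mathbb E[r(\hat\theta)\mid\mathcal H_\tau]\le C\sqrt{\frac{(1+m\rho^2)\log(2K)}{D}} .$$

*In particular, for any $\varepsilon>0$, the expected regret is at most $\varepsilon$ for a value of $D$ that depends only on $\varepsilon,K,m,\rho$.*

*Proof.* The first part is a variance-reduction argument of the kind used in pinning lemmas [21]. Fix $(v,\theta)$, let $w^\star$ be the maximizer of the true function $v(\theta,\cdot)$, and put $x^\star=(\theta,w^\star)$. Along every run, $\Phi_t=k_{v,t}(x^\star,x^\star)$ is nonincreasing and lies in $[0,1]$.

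Suppose the algorithm selects $(v,\theta)$ at time $t$, an event determined by $\mathcal H_t$. Given $\mathcal H_t$, the points $x^\star$ and $x'=(\theta,w_{t+1})$ are the maximizers of two independent posterior samples. The posterior has width at most $\Lambda$, and its maximum has variance above $4/D$. By (1) and Lemma 3,

$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\mathcal H_t]\ge\frac{\mathbb E[k_{v,t}(x^\star,x')^2\mid\mathcal H_t]}{1+\sigma^2}\ge\frac{1}{(1+\sigma^2)D^{15D+1}\Lambda^2}.$$

The total decrease of $\Phi_t$ is at most one. Hence $(v,\theta)$ is selected at most $(1+\sigma^2)D^{16D}\Lambda^2$ times in expectation. Summing over the pairs bounds $\mathbb E\tau$. The variance bound is the stopping rule.

Now condition on $\mathcal H_\tau$, and let $\hat P(\theta)$ be the posterior mean of $P(\theta)$. Since $\hat\theta$ minimizes $\hat P$,

$$\mathbb E[r(\hat\theta)\mid\mathcal H_\tau]\le\mathbb E\Big[\max_\theta\big(\hat P(\theta)-P(\theta)\big)\,\Big|\,\mathcal H_\tau\Big].$$

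Each $P(\theta)$ is a convex function of a Gaussian vector. Posterior independence and $\operatorname{Var}(G_i^+)\le\operatorname{Var}(G_i)$ show that its variance is at most $s^2=4(1+m\rho^2)/D$. By (3) and a union bound, the maximum above exceeds $ys$ with probability at most $Ke^{-cy^2}$ for $y>1$. Integrating this tail bound gives $Cs\sqrt{\log(2K)}$. ∎

### 4.4 | Lower bound for all strategies

The next lemma adapts the revealment argument of Schramm and Steif [22] to linear measurements.

**Lemma 4.** *(Limit on What Measurements Reveal) Let $u$ be 1-Lipschitz, with $\Sigma$ as in (5). Suppose a strategy makes $\tau$ adaptive linear measurements of $Z$, with or without independent noise, and let $\mathcal H$ be its final history. Then*

$$\operatorname{Var}\mathbb E[u(Z)\mid\mathcal H]\le4\sqrt{\|\Sigma\|\,\mathbb E\tau}.$$

*Proof.* Let $y=\|\Sigma\|\,\mathbb E\tau$. We may assume $0<y<\infty$. Adding the noise-free measurements to $\mathcal H$ can only increase the left side, so we include them. Let $\Pi$ project onto the span of the measured directions, whose dimension is at most $\tau$.

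Given $\mathcal H$, the vector $\Pi Z$ is known, and $(I-\Pi)Z$ is a standard Gaussian on the orthogonal complement. As a polynomial in this Gaussian, $h_\ell$ has degree-$\ell$ coefficient tensor $(I-\Pi)^{\otimes\ell}A_\ell$. Thus $\operatorname{Var}(h_\ell\mid\mathcal H)\ge\|(I-\Pi)^{\otimes\ell}A_\ell\|_F^2$. The law of total variance and (6) give

$$\sum_{\ell\ge1}\operatorname{Var}\mathbb E[h_\ell\mid\mathcal H]\le\mathbb E\operatorname{tr}(\Pi\Sigma)\le y .$$

Apply the Cauchy–Schwarz inequality to the first $J$ components, and (6) to the rest. The variance in the statement is then at most $2Jy+2/(J+1)$. Take $J=\lfloor y^{-1/2}\rfloor$. ∎

**Theorem 2.** *(Lower Bound) There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $K\ge2$, $0<\varepsilon\le\varepsilon_0$ and $q\ge q_0(K,\varepsilon)$. There is a problem with $m=0$ and $q$ uncertain parameters, satisfying Assumptions 1 and 2, for which every strategy with expected regret at most $\varepsilon$ has*

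$$\mathbb E\tau\ge\Lambda^2K^{c/\varepsilon^2}.$$

*This holds for every $\sigma\ge0$. For fixed $K$ and $\varepsilon$, the squared width $\Lambda^2$ of the problem is proportional to $q$.*

*Proof.* Let each $w_j$ range over $\{\pm1,\dots,\pm N\}$, where $N\ge2$ is chosen below. With independent standard Gaussians $Z_{\theta,j,a}$, set

$$f(\theta,w)=q^{-1/2}\sum_{j=1}^q\operatorname{sign}(w_j)\,Z_{\theta,j,|w_j|}.$$

Then $F(\theta)=q^{-1/2}\sum_j\xi_{\theta,j}$, where the variables $\xi_{\theta,j}=\max_{a\le N}|Z_{\theta,j,a}|$ are independent copies of a variable $\xi$. For large $q$ we have $\Lambda^2=q(\mathbb E\xi)^2\le2q\log(2N)$. By sign and permutation symmetry, the matrix $\Sigma$ for $u=F(\theta)$ has norm $1/(qN)$.

After centering, $\sqrt{2\log N}\,\xi$ converges to a Gumbel law as $N\to\infty$. Hence $\operatorname{Var}\xi\ge c/\log N$ for all $N\ge2$. Let $\bar F=\mathbb EF(\theta)$. The central limit theorem and uniform integrability give

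$$\lim_{q\to\infty}\big(\bar F-\mathbb E\min_\theta F(\theta)\big)\ge c_1\sqrt{\log K/\log N}$$

for an absolute constant $c_1>0$. Take $N=\lfloor K^{c_1^2/(9\varepsilon^2)}\rfloor$, which is at least 2 if $\varepsilon_0$ is small. The limit is then at least $3\varepsilon$, so the difference is at least $2\varepsilon$ for large $q$.

A strategy with expected regret at most $\varepsilon$ must therefore have $\mathbb EF(\hat\theta)\le\bar F-\varepsilon$. By Lemma 4,

$$\varepsilon^2\le\mathbb E\max_\theta\big(\mathbb E[F(\theta)\mid\mathcal H]-\bar F\big)^2\le4K\sqrt{\frac{\mathbb E\tau}{qN}}.$$

It follows that $\mathbb E\tau\ge\Lambda^2N\varepsilon^4/(32K^2\log(2N))$. If $\varepsilon_0$ is small enough, this is at least $\Lambda^2\sqrt N$, uniformly in $K\ge2$. ∎

Take $m=0$, a fixed noise level and a small $\varepsilon$, and put $L=\varepsilon^{-2}\log K$. For large $\Lambda$, Theorems 1 and 2 place the optimal cost for the hardest prior of width at most $\Lambda$ between $\Lambda^2e^{cL}$ and $\Lambda^2e^{CL\log L}$.

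## 5 | PRACTICAL CONSIDERATIONS

### 5.1 | Continuous design and uncertainty sets

We now take the Matérn kernels used in Ref. [1], with unit variance and with each coordinate measured in units of its length scale. They can be written as

$$k(x,x')=\mathbb E_\eta\,e^{-\eta|x-x'|^2},\tag{11}$$

where $\eta=\nu/(2\Gamma)$ and $\Gamma$ is a Gamma$(\nu,1)$ variable. The squared exponential kernel is the case $\nu=\infty$, with $\eta=1/2$.

**Theorem 3.** *(Matérn Priors) Let Assumption 1 hold with constant means and the kernel (11), where $0<\nu\le\infty$. Let $\Theta\subset\mathbb R^p$ and $\mathcal W\subset\mathbb R^q$ be nonempty and compact, with $\mathcal W$ independent of $\theta$. For every $\varepsilon>0$, Algorithm 1 run on suitable finite subsets has expected regret at most $\varepsilon$ and cost*

$$\mathbb E\tau\le C_0\,q\log(2+\operatorname{diam}\mathcal W),$$

*where $C_0$ depends only on $\varepsilon,\rho,m,\sigma,\nu,p$ and $\operatorname{diam}\Theta$.*

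*Proof.* We use continuous versions of the processes. The canonical distance $\sqrt{2-2k(x,x')}$ is at most $\min\{2,C_\nu|x-x'|^\alpha\}$, where $\alpha=\min\{\nu,1/2\}$. The set $\mathcal W$ can be covered by $(1+2\operatorname{diam}\mathcal W/h)^q$ balls of radius $h$. Dudley's entropy bound [23] therefore gives $\Lambda^2\le C_\nu q\log(2+\operatorname{diam}\mathcal W)$ for any finite subsets of $\Theta$ and $\mathcal W$.

We next show that the number of designs needed does not depend on $q$. Fix $v$ and two designs $\theta,\theta'$, and put $v_\pm(w)=\tfrac12\big(v(\theta,w)\pm v(\theta',w)\big)$. By (11), the processes $v_+$ and $v_-$ are uncorrelated, hence independent. The process $v_-$ is centered, with standard deviation at most $\tfrac12C_\nu|\theta-\theta'|^\alpha$. Moreover,

$$M_v(\theta)-M_v(\theta')=\max_w(v_++v_-)-\max_w(v_+-v_-).$$

For fixed $v_+$, the right side is odd in $v_-$ and 2-Lipschitz in the supremum norm. By Gaussian concentration, it is centered and sub-Gaussian with parameter $C_\nu|\theta-\theta'|^\alpha$. Dudley's bound, now applied on $\Theta$, shows that

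$$\mathbb E\sup_{|\theta-\theta'|\le h}|M_v(\theta)-M_v(\theta')|\to0\qquad(h\to0),$$

at a rate depending only on $\nu$, $p$ and $\operatorname{diam}\Theta$. Thus there is a net $\Theta'\subset\Theta$ with $\mathbb E[\min_{\Theta'}P-\min_\Theta P]\le\varepsilon/3$, whose size is bounded in terms of the parameters listed for $C_0$.

By sample continuity and dominated convergence, there is a finite $\mathcal W'\subset\mathcal W$ whose penalty function $P'\le P$ satisfies $\mathbb E\sup_\theta(P-P')\le\varepsilon/3$. Apply Theorem 1 on $\Theta'\times\mathcal W'$ with accuracy $\varepsilon/3$. Its cost bound does not involve $|\mathcal W'|$. Finally,

$$r(\hat\theta)\le\sup_\theta(P-P')+\Big(P'(\hat\theta)-\min_{\Theta'}P'\Big)+\Big(\min_{\Theta'}P-\min_\Theta P\Big),$$

and each term has expectation at most $\varepsilon/3$. ∎

For a box whose sides are a fixed multiple of the length scale, the diameter is of order $\sqrt q$ and the cost is $O(q\log q)$.

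### 5.2 | Certifying robust feasibility

In the setting of Theorem 1, suppose that on stopping $G_i(\theta)$ has posterior mean at most $-s<0$. By Chebyshev's inequality, the posterior probability that *any* scenario in $\mathcal W(\theta)$ violates constraint $i$ is at most $4/(Ds^2)$. This holds for any design chosen from the data, and it does not involve $\rho$.

### 5.3 | Limitations

The guarantees are averages under a correctly specified prior, so they do not cover every fixed function or estimated hyperparameters. Algorithm 1 requires global maximization of posterior samples and posterior moments of maxima. These use no simulator calls, but we do not claim that they can be computed in polynomial time. The constant $D^{16D}$ is far too large to set a practical budget, although the algorithm does not use it and stops as soon as its variance test is met.

## 6 | CASE STUDIES

Both examples are treated analytically and have $m=0$.

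### 6.1 | A Matérn prior on the vertices of a box

**Theorem 4.** *(Linear Cost Is Necessary) Let $f$ have mean zero and the kernel (11), with $1<\nu\le\infty$. Let $\Theta=\{0,1\}$ and $\mathcal W=\{\pm R/\sqrt q\}^q$. There are $R,\varepsilon_1,c>0$, depending only on $\nu$, such that for all large $q$ and all $\sigma\ge0$, every strategy with expected regret at most $\varepsilon_1$ has $\mathbb E\tau\ge cq$.*

*Proof.* Write $w=Rx/\sqrt q$ with $x\in\{\pm1\}^q$, and let $b=\tfrac12(1-e^{-4\eta R^2/q})$. The kernel equals

$$\mathbb E_\eta\Big[e^{-\eta|\theta-\theta'|^2}\prod_{j=1}^q(1-b+bx_jx_j')\Big].$$

Hence $f(\theta,w)=\sum_{A\subset\{1,\dots,q\}}f_A(\theta)\prod_{j\in A}x_j$, where the Gaussian pairs $(f_A(0),f_A(1))$ are independent across $A$. Each $f_A(\theta)$ has variance $\lambda_{|A|}=\mathbb E_\eta[b^{|A|}(1-b)^{q-|A|}]$. Since $b\le1/2$, we have $\lambda_j\le\lambda_1\le1/q$ for $j\ge1$.

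Let $N_\theta=F(\theta)-f_\emptyset(\theta)$, and decompose

$$Y=F(0)-F(1)=Y_0+Y_1,\qquad Y_0=f_\emptyset(0)-f_\emptyset(1),\qquad Y_1=N_0-N_1 .$$

The variables $Y_0$ and $Y_1$ are independent and symmetric.

*Step 1: few evaluations reveal little about $Y_1$.* By symmetry, the maximizer of $f(\theta,\cdot)$ is uniform on $\mathcal W$. The matrix $\Sigma$ for $N_\theta$ therefore has nonzero eigenvalues $\lambda_{|A|}$, $A\ne\emptyset$, and norm at most $1/q$.

Reveal $f_\emptyset$ to the strategy. Given $f_\emptyset$, the functions $(\pm Y)^+/2$ are 1-Lipschitz in the remaining standard Gaussians and have $\|\Sigma\|\le1/q$. The two possible recommendations have regrets $Y^+$ and $(-Y)^+$. Applying Lemma 4 conditionally on $f_\emptyset$, and then Jensen's inequality,

$$\mathbb E\,r(\hat\theta)\ge\mathbb E\min_\pm\mathbb E[(\pm Y)^+\mid f_\emptyset]-8\Big(\frac{\mathbb E\tau}q\Big)^{1/4}=\mathbb E(Y_1-|Y_0|)^+-8\Big(\frac{\mathbb E\tau}q\Big)^{1/4}.\tag{12}$$

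*Step 2: $Y_1$ has variance of order one.* Let $s_1^2=q\lambda_1$ and $s_2^2=\sum_{|A|\ge2}\lambda_{|A|}$. As $q\to\infty$, these converge to $\Pr\{J=1\}$ and $\Pr\{J\ge2\}$, where $J$ is Poisson with random mean $2\eta R^2$. Since $\nu>1$, we have $\mathbb E\eta<\infty$. By dominated convergence, as $R\to0$ the first limit is asymptotic to $2R^2\mathbb E\eta$ and the second is $o(R^2)$. Fix $R$ so that $s_1\ge3s_2$ and $s_1\ge c$ for all large $q$.

Write the linear part of $f(\theta,\cdot)$ as $\sqrt{\lambda_1}\langle Z_\theta,x\rangle$, where $Z_\theta\sim\mathcal N(0,I_q)$. Let $B$ be its expected value at the maximizer of $f(\theta,\cdot)$. By Jensen's inequality, $\mathbb EN_\theta$ is at least the expected maximum of the linear part. It is also at most $B$ plus the expected maximum of the terms with $|A|\ge2$. Thus

$$B\ge\sqrt q\,\big(\sqrt{2/\pi}\,s_1-\sqrt{2\log2}\,s_2\big)\ge c\sqrt q .$$

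Corresponding coordinates of $Z_0$ and $Z_1$ have a correlation $\chi\ge0$, which converges to $\mathbb E[\eta e^{-\eta(1+2R^2)}]/\mathbb E[\eta e^{-2\eta R^2}]<1$. Integration by parts gives $\mathbb E[N_\theta(|Z_\theta|^2-q)]=B$. Conditioning on $f(1,\cdot)$ then gives $\mathbb E[N_1(|Z_0|^2-q)]=\chi^2B$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}Y_1\ge\frac{(1-\chi^2)^2B^2}{2q}\ge c .$$

*Step 3: conclusion.* The variable $Y_1$ is centered and 2-Lipschitz, so its fourth moment is bounded. By symmetry and the Paley–Zygmund inequality, $\Pr\{Y_1\ge2a\}\ge a$ for some $a>0$ independent of $q$. The independent centered Gaussian $Y_0$ has variance at most 4, so $\Pr\{|Y_0|\le a\}$ is also bounded below. Hence $\mathbb E(Y_1-|Y_0|)^+\ge2\varepsilon_1$ for some $\varepsilon_1>0$, and (12) proves the claim. ∎

By Theorems 3 and 4, the optimal cost in this example is of order exactly $q$ for each fixed $\varepsilon\le\varepsilon_1$.

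For comparison with Ref. [1], let $\nu$ be finite and $\sigma>0$. If $T\le e^{q/8}$, the Gilbert–Varshamov bound provides $T$ points of $\mathcal W$ at mutual distance at least $R$. On these points, each component of (11) with $\eta\ge R^{-2}\log(2T)$ has kernel matrix at least $I/2$, by diagonal dominance. These components have total weight at least $c(\log2T)^{-\nu}$. Therefore $\gamma_T\ge cT(\log2T)^{-\nu}$, with $c$ depending on $\nu$ and $\sigma$. The prescribed exploration parameter satisfies $\beta_T\ge q$. The quantity $\sqrt{\beta_T\gamma_T/T}$ thus stays bounded away from zero for all $T\le\exp(cq^{1/\nu})$.

### 6.2 | An exponential separation from CARBO

That comparison concerns the bound in Ref. [1]. The next one concerns the algorithm. When $m=0$, CARBO samples a design that minimizes the largest lower confidence bound over $w$, and it recommends one of the designs it has sampled.

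**Proposition 1.** *Let $\Theta=\{0,1\}$ and $\mathcal W=\{0,1\}^q$. Let the values $f(0,w)$ be independent standard Gaussians, and let $f(1,\cdot)\equiv\sqrt q$ be known. For any exploration parameters $\beta_t\ge0$ and any $T\le e^{q/5}$, the recommendation of CARBO after $T$ iterations has regret at least $\sqrt q/6$ with probability tending to one as $q\to\infty$. Algorithm 1 attains any fixed expected regret at cost $O(q)$.*

*Proof.* The last claim follows from Theorem 1, since $\Lambda^2\le2q\log2$.

A lower confidence bound never exceeds the posterior mean. CARBO can therefore select design 1 only after the posterior mean of some $f(0,w)$ has reached $\sqrt q$. That mean starts at zero and changes only when $(0,w)$ is evaluated.

The value at each newly visited point $(0,w)$ is a standard Gaussian independent of the past, and at most $T$ such points are visited. If $(\theta_t,w_t)$ is the $t$-th evaluation, it follows that

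$$\mathbb E\big[\mathbf 1_{\{\theta_t=0\}}e^{\sqrt q\,f(0,w_t)}\big]\le Te^{q/2}.$$

By the conditional Jensen inequality and Markov's inequality, iteration $t$ produces a posterior mean of at least $\sqrt q$ at design 0 with probability at most $Te^{-q/2}$. With probability at least $1-T^2e^{-q/2}\ge1-e^{-q/10}$, CARBO thus samples only design 0 and recommends it. Finally, $F(0)/\sqrt q\to\sqrt{2\log2}>7/6$ in probability, while $F(1)=\sqrt q$. ∎

## 7 | CONCLUSIONS AND FUTURE WORK

Under known GP priors of bounded variance, a near-optimal robust design can be selected without finding its worst case. For a fixed finite set of designs and a fixed accuracy, the expected cost is at most linear in the squared Gaussian width, for every kernel. For Matérn priors with constant means and design-independent uncertainty sets of bounded diameter, it is at most linear in the number of uncertain parameters. Both orders are attained by examples, the latter for $\nu>1$.

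Three questions remain open. The exponents in Theorems 1 and 2 differ by a factor $\log L$. The hard prior in Theorem 2 is not Matérn, so a cost polynomial in both $q$ and $1/\varepsilon$ may be possible for particular kernels. It is also unknown whether the linear cost can be achieved with efficient computation or with estimated hyperparameters.
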